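# WHAT THE MASK TAKES AWAY: PREFIX AVERAGES, FLAT BOUNDARIES, AND LOGARITHMIC THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unmasked transformers with uniform attention can decide every integer polynomial inequality in the token counts. A strict causal mask gives them a new ability: comparing a count with a harmonic sum. We ask what the mask costs, and what else it supplies. It costs multiplication. With affine/ReLU updates and no positional encodings, every counting property recognized by strictly causal uniform attention agrees with a Boolean combination of linear inequalities outside a set of density zero. This holds at every fixed depth and width, with real parameters, exact arithmetic and no assumption on the margin. In particular, these networks decide neither $\#a\cdot\#b>(\#c)^2$ nor the exponential property that separates unmasked softmax from hard attention. We also classify their unbounded, nondecreasing, sublinear thresholds. Up to a bounded error, those available to $L$ layers are exactly the polynomials in $\log n$ of degree at most $L-2$ that tend to infinity. Thus $\sqrt n$, $\sqrt{\log n}$ and $\log\log n$ are impossible at every depth. Finally, a twice continuously differentiable weight function restores all integer polynomial inequalities under the mask exactly when it is nonconstant.

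## 1 INTRODUCTION

A counting property is a language whose membership depends only on how often each token occurs. Sälzer et al. (2026) prove that unmasked uniform attention with rational parameters recognizes exactly the Boolean combinations of integer polynomial inequalities in these counts. Anonymous (2026) finds two ways to leave this class. Write $x,y,z$ for the counts of $a,b,c$ in a word of length $n$. Softmax weights recognize

$$x>z\,e^{y/(n+1)}, \tag{1}$$

and uniform weights under a strict causal mask recognize

$$x>H_{n-1}=1+\tfrac12+\dots+\tfrac1{n-1}. \tag{2}$$

That paper shows that unmasked softmax cannot recognize (2). We ask the reverse question. Can the mask do the work of the exponential, and does it even keep the polynomial counting that uniform attention had before?

There are reasons to expect so. Property (1) compares $\log x-\log z$ with a frequency, and harmonic sums approximate logarithms. Products also appear to survive. Average the $a$ indicator, keep the result at the $b$ positions, and average again. Without a mask this returns $xy/(n+1)^2$. With a mask it still tends to the product of the two frequencies on long periodic words. However, it returns $5/12$ on $aabb$, $3/8$ on $abba$, and $0$ on $bbaa$. The issue is whether more layers can correct this dependence on order, at least in the sign of the output.

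We show that they cannot. In the space of token frequencies, the limiting boundary of every counting property recognized by such a network lies in finitely many hyperplanes. Logarithms appear only at a finer scale. At that scale, (2) is the first of a family of thresholds, one for each depth, and this family accounts for all unbounded monotone sublinear thresholds.

**Contributions.** Table 1 compares our three results with what was known.

- **The mask removes multiplication.** Up to density zero, strictly causal uniform attention recognizes the same counting properties at every depth: the Boolean combinations of linear inequalities. It cannot recognize (1), so its counting power is incomparable with that of unmasked softmax (Theorem 1).
- **Each further layer adds one power of the logarithm.** An unbounded nondecreasing sublinear threshold recognized with $L$ layers is $P(\log n)+O(1)$ for a polynomial $P$ of degree at most $L-2$. Every such polynomial is attained (Theorem 2).
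- **A criterion for recovering polynomials.** Under the mask, a $C^2$ weight function gives all Boolean combinations of integer polynomial inequalities exactly when it is nonconstant (Theorem 3).

| Property | Uniform, no mask | Softmax, no mask | Uniform, strict mask |
|---|---|---|---|
| $x>y$ | yes | yes | yes |
| $xy>z^2$, or $x>\sqrt n$ | yes | yes | **no** |
| $x>ze^{y/(n+1)}$ | no | yes | **no** |
| $x>H_{n-1}$ | no | no | yes, **least depth 3** |
| $x>\sum_{0<i<j<n}1/(ij)$ | no | no | **yes, least depth 4** |
| $x>\sqrt{\log n}$, or $x>\log\log n$ | no | no | **no** |

Table 1: Exact recognition without positional encodings. Bold entries are proved here. The others follow from Sälzer et al. (2026) and Anonymous (2026).

## 2 SETTING

We use the model in which Anonymous (2026) obtains (2). The input is a nonempty word over an alphabet $\Sigma$ of $m\ge2$ letters, followed by an end marker that is not counted in the length. Embeddings depend only on the symbol. Position $i$ attends to the positions $j<i$, and every head returns zero at position one.

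A layer has finitely many heads with affine query, key and value maps. A head averages the visible values with weights $\kappa(\text{score})$, where $\kappa$ is positive. A positionwise map built from affine maps and ReLUs then combines the old state with the head outputs. A readout of the same kind acts at the end marker, and a positive output means acceptance. The architecture and its real parameters do not depend on the input, and arithmetic is exact.

A *prefix-averaging network* is such a network in which every head weights its visible positions equally. The *label* of a word is the network's decision on it. We write $\mathbf c(u)\in\mathbb N^m$ for the count vector of $u$ and $\Delta$ for the simplex of frequency vectors. To recognize a counting property, a network must label every ordering correctly. Its states and the magnitude of its output may depend on the order.

## 3 PREFIX AVERAGES HAVE FLAT COUNTING BOUNDARIES

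### 3.1 The limiting acceptance regions

The kernels of finitely many nonzero linear forms cut the open positive orthant into open convex cones, which we call *cells*.

**Theorem 1 (Flat boundaries).** *Let a prefix-averaging network recognize a counting property $K\subseteq\mathbb N^m$. There are finitely many nonzero linear forms, rational if the parameters are rational, and a union $C$ of their cells, with the following properties.*

*(a) If an integer vector $\mathbf c$ lies in a cell, then for all sufficiently large integers $k$ we have $k\mathbf c\in K$ exactly when $\mathbf c\in C$.*

*(b) The sets $K$ and $C$ disagree on $o(n^m)$ count vectors of length at most $n$.*

*Conversely, one layer recognizes every such union of cells.*

For (1), put $t=y/n$ and $s=z/n$. The eventual labels of rational rays differ on the two sides of the curve $s=(1-t)/(1+e^t)$. This curve is analytic and not a line, so it has a point outside any given finite set of lines. Near that point, one cell would contain rays with both labels. Hence no prefix-averaging network recognizes (1), and the same argument excludes $xy>z^2$. By (b), any counting property these networks do recognize differs from each of the two on a positive limiting fraction of count vectors.

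With rational parameters, the theorem also excludes $2x^2<n^2$, whose boundary is flat but irrational.

### 3.2 Why does order prevent multiplication?

For a nonempty word $u$ of length $n$, sum each value coordinate over the positions of $u$. List these sums by layer in a vector $S(u)\in\mathbb R^D$. The next position receives the averages $S(u)/n$, so

$$S(u\sigma)=S(u)+\varphi_\sigma\big(S(u)/n\big). \tag{3}$$

Here $\varphi_\sigma$ is continuous and piecewise affine. Its block for one layer depends only on the blocks for earlier layers.

A *test* is the argument of a ReLU at the position following $u$, for one choice of the symbol there, viewed as a function of $u$. We count the readout as the last test. List the tests $g_1,g_2,\dots$ layer by layer in their order of computation. Zero counts as a third sign.

Suppose the signs of $g_1,\dots,g_{i-1}$ at $u$ are given. Discard the sums from layers later than that of $g_i$, and put $X(u)=(n,S(u))$. Then

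$$n\,g_i(u)=\mu X(u),\qquad X(u\sigma)=\Big(I+\frac{A_\sigma}{n}\Big)X(u),\qquad A_\sigma=\begin{pmatrix}1&0\\ \beta_\sigma&N_\sigma\end{pmatrix}, \tag{4}$$

with each $N_\sigma$ strictly lower triangular. The row vector $\mu$ and the matrices $A_\sigma$ depend only on $i$ and the given signs. We call these data a *regime*. There are finitely many regimes.

For $v\in\mathbb R^m$ write $A_v=\sum_\sigma v_\sigma A_\sigma$, and define $\beta_v,N_v$ likewise. For $p\in\Delta$, the matrix $A_p$ fixes

$$\bar X(p)=\big(1,(I-N_p)^{-1}\beta_p\big).$$

The function $R(p)=\mu\bar X(p)$ is a polynomial, possibly of high degree. When it is affine and not identically zero on $\Delta$, we call its zero set a *wall*. The walls of all regimes give the linear forms in Theorem 1.

The proof fixes the signs of the tests one at a time. Near a frequency vector off the walls, we find an extension of the current word that makes the next test nonzero and returns to the same frequencies. The test then keeps its sign on a smaller set of extensions.

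Such an extension exists because of the factor $1/n$ in (4). In a product of letter indicators, every factor after the first carries the reciprocal of its position. We show that a nonzero combination of these products cannot vanish for all orderings. A test that resists every reordering must therefore be linear in the counts. We normalize each test by its own size, so the argument also covers outputs that tend to zero. Appendix A gives the proof.

## 4 WHICH THRESHOLDS DOES THE MASK SUPPLY?

Theorem 1 does not distinguish (2) from $x>0$, since the two differ on a set of density zero. We now examine that finer scale over the alphabet $\{a,b\}$.

**Theorem 2 (Sublinear thresholds).** *Let $h$ be nondecreasing and unbounded, with $h(n)=o(n)$. If a prefix-averaging network with $L$ layers recognizes $x>h(n)$, then $L\ge3$ and*

$$h(n)=P(\log n)+O(1)$$

*for a real polynomial $P$ of degree at most $L-2$. Conversely, for every polynomial $P$ of degree at most $L-2$, an $L$-layer prefix-averaging network with affine updates recognizes $x>h(n)$ for some $h(n)=P(\log n)+o(1)$.*

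The construction repeats the averaging step behind (2). With $k+2$ layers it produces

$$\Lambda_k(n)=\sum_{0<j_1<\dots<j_k<n}\frac1{j_1\cdots j_k}\sim\frac{(\log n)^k}{k!},\qquad \Lambda_0=1. \tag{5}$$

These are normalized Stirling numbers: $(n-1)!\,\Lambda_k(n)$ counts the permutations of $n$ elements with $k+1$ cycles.

The exclusion has two parts. If $h$ exceeds every multiple of $(\log n)^{L-2}$, there are enough occurrences of $a$ to apply the reordering argument near the threshold. Below that growth rate, we use infinite words whose counts differ from a polynomial in $\log n$ by an amount strictly between two consecutive powers of $\log n$. After sparse changes, the prefixes of such a word eventually all receive the same label. Its count therefore cannot oscillate widely around $h$. This determines $h$ one power of $\log n$ at a time (Appendix B).

## 5 NONCONSTANT WEIGHTS RESTORE MULTIPLICATION

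Without a mask, Anonymous (2026) shows that a continuous weight function takes counting beyond the semialgebraic properties only if it is itself nonsemialgebraic. Under the mask, much less is needed to gain power.

**Theorem 3 (Weights under a strict mask).** *Let $\kappa$ be a positive $C^2$ function on an open interval, and require all scores to lie in that interval. Strictly causal networks using $\kappa$ recognize every Boolean combination of integer polynomial inequalities in the counts if and only if $\kappa$ is nonconstant. For softmax, rational parameters suffice.*

The end marker raises the score of every occurrence of one letter by the same small amount. To first order, the head's output changes in proportion to that amount times the count of the letter. All occurrences share the denominator at the end marker, so the product does not depend on their positions. Appendix C repeats this step and keeps the total error below the gap between consecutive integers.

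## 6 RELATED WORK

**Counting with and without masks.** The closest work is Anonymous (2026), which supplies (1) and (2) and excludes unbounded subpolynomial thresholds from unmasked softmax. It gives no upper bound on the counting power of masked networks. Sälzer et al. (2026, Proposition 5.1) show that temporal logic with counting, and hence C-RASP (Yang & Chiang, 2024), defines only semilinear counting properties. Those formalisms sum Boolean values. Our networks sum real values, and (2) shows that exact semilinearity then fails. Theorem 1 shows that it still holds up to density zero. Reciprocal positions from causal attention appear in Kazemnejad et al. (2023).

**Lower bounds.** Shrinking a region of count vectors until comparisons become constant is the cropping method of Yang et al. (2025), who adapt Behle et al. (2009). We follow that outline. In our setting a test remains an iterated, order-dependent sum after all earlier signs are fixed, and the main work is to handle such sums. Dooley et al. (2026) use VC dimension to show that some symmetric functions on six letters escape all real-valued softmax transformers. Their model is much broader than ours, while our exclusions concern explicit properties.

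**Tools.** The continuous limit of (4) is a bilinear control system. We use its Volterra expansion and unobservable subspace, both standard (Brockett, 1976). Path independence of iterated integrals is a classical subject (Chen, 1977). Lemma 4 is a discrete form of the usual argument for adjoining an integral to a Hardy field. Multiplying by linearizing softmax at small scores is also known (Giannou et al., 2023); Theorem 3 uses it to obtain exact decisions at all lengths.

## 7 CONCLUSION

A strict causal mask takes products away from uniform attention and gives it polynomials in $\log n$ as thresholds. Depth does not change the possible limiting acceptance regions, but it determines the degree of those polynomials. Any nonconstant smooth weight function brings the products back.

We have not treated self-inclusive masks or layer normalization. Theorem 1 leaves a set of density zero undescribed, and Theorem 2 leaves a bounded error. It remains open whether the counting properties of prefix-averaging networks are exactly the Boolean combinations of linear inequalities in the counts and the numbers $\Lambda_k(n)$.

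## A FLAT COUNTING BOUNDARIES

This appendix proves Theorem 1. A test is *fixed* on a set of words if its sign is constant there. The *window* $W(u,r)$ is $\{uv:|v|\le r\}$. Order invariance is used only in A.5.

### A.1 Labels along a ray

**Lemma 4.** *For every nonempty word $w$, the label of $w^k$ is eventually constant in $k$.*

*Proof.* We show by induction on $i$ that $g_i(w^kw')$ has an eventually constant sign for each proper prefix $w'$ of $w$, including the empty one. Assume this for the earlier tests, and write $X(w^k)=(X^0_k,X^1_k,\dots)$. Below, a *combination* has coefficients that are rational functions of $k$, and all identities hold for large $k$.

We have $X^0_k=k|w|$. By (4), for $j\ge1$ the difference $X^j_{k+1}-X^j_k$ is a combination of $X^0_k,\dots,X^{j-1}_k$. The test $g_i(w^kw')$ is a combination of all the coordinates.

We claim that every combination $f$ of $X^0,\dots,X^j$ has an eventually constant sign. For $j=0$ it is a rational function. For $j\ge1$, we may assume that the coefficient $\lambda$ of $X^j$ is not zero. The forward difference of $f/\lambda$ is a combination of $X^0,\dots,X^{j-1}$. By induction on $j$, the sequence $f/\lambda$ is eventually monotone. Its sign, and hence that of $f$, is eventually constant. ∎

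### A.2 Every window contains a comparable window with one label

**Lemma 5.** *There is $\eta>0$, depending only on the network, with the following property. Whenever $1/\eta\le r\le|u|$, the window $W(u,r)$ contains a window $W(u',\eta r)$ on which every test is fixed.*

*Proof.* Call a function *steady* on a window if it has constant sign there and its largest absolute value is at most three times its smallest. Steadiness passes to subwindows.

Suppose one regime holds on $W(u,r)$, where $2\le r\le|u|$. Let $\nu$ be a row vector such that $\nu A_\sigma X$ is steady for every letter $\sigma$. Appending $\sigma$ to $w$ changes $\nu X$ by $\nu A_\sigma X(w)/|w|$. Let $\delta$ be the largest absolute value of these increments on the window, and let $\sigma$ be a letter attaining it.

All increments for this letter have the same sign and absolute value at least $\delta/6$. Hence one of the words $u$ and $u\sigma^{\lfloor r/2\rfloor}$, call it $u'$, satisfies $|\nu X(u')|\ge\delta r/48$. It follows that $\nu X$ is steady on $W(u',r/96)\subseteq W(u,r)$.

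Now consider the rows $\nu=\mu A_{\sigma_1}\cdots A_{\sigma_s}$. For $s=D$, the function $\nu X$ is a multiple of the length and is steady. Apply the preceding step to each row with $s=D-1$, then to each with $s=D-2$, and so on down to $\mu$. This fixes the current test. Repeat for all tests. The number of shrinkings is bounded in terms of the network, which gives $\eta$. ∎

### A.3 A test that vanishes for every ordering is linear

The next lemma is used for both main theorems.

**Lemma 6.** *Let $0<t_0<T$, let $V$ be a finite-dimensional real vector space, and let $s\ge1$. Let $K(t_1,\dots,t_s)$ be an $s$-linear form on $V$ whose coefficients have the form*

$$\frac{P_0+P_1/t_1}{t_2\cdots t_s}, \tag{6}$$

*where $P_0,P_1$ are polynomials in $\log t_1,\dots,\log t_s$. Suppose*

$$\int_{t_0<t_1<\dots<t_s<T}K(t_1,\dots,t_s)[\zeta(t_1),\dots,\zeta(t_s)]\,dt=0 \tag{7}$$

*for every smooth $\zeta:[t_0,T]\to V$ with integral zero. If $s=1$, then $K$ is constant. If $s\ge2$, then $K=0$.*

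*Proof.* Take smooth $V$-valued functions $\psi_1,\dots,\psi_s$ supported in disjoint compact subintervals of $(t_0,T)$, ordered from left to right. Put $\zeta=\sum_j\lambda_j\psi_j'$ in (7). The coefficient of $\lambda_1\cdots\lambda_s$ is $\int K[\psi_1'(t_1),\dots,\psi_s'(t_s)]\,dt$, and it must vanish. Integration by parts gives $\partial_1\cdots\partial_sK=0$ on the ordered region, and hence everywhere by analyticity.

Differentiation is injective on functions of the form $t^{-1}P(\log t)$. In each variable $t_j$ with $j\ge2$, the kernel and its derivatives in the other variables have this form. Therefore $\partial_1K=0$. This settles $s=1$.

Let $s\ge2$ and put $\zeta=\sum_{j\ge2}\lambda_j\psi_j'$. Since $K$ does not depend on $t_1$, we can integrate out that variable. The coefficient of $\lambda_2^2\lambda_3\cdots\lambda_s$ gives

$$\int K[\psi_2(t_2),\psi_2'(t_2),\psi_3'(t_3),\dots,\psi_s'(t_s)]\,dt_2\cdots dt_s=0.$$

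Fix $t_3<\dots<t_s$ and vectors $v_3,\dots,v_s$, and define the bilinear form

$$M(t_2)=\partial_3\cdots\partial_sK\,[\,\cdot\,,\,\cdot\,,v_3,\dots,v_s].$$

For $s=2$, take $M=K$ and $t_3=T$. As $\psi_3,\dots,\psi_s$ were arbitrary, $\int M[\psi,\psi']=0$ for every smooth $\psi$ compactly supported in $(t_0,t_3)$. Polarization gives

$$\int\big(M[\psi,\chi']+M[\chi,\psi']\big)=0.$$

Choose $\psi$ equal to a constant vector $v$ near the support of $\chi$. Then $\int M[v,\chi']=0$ for all $v$ and $\chi$, so $M'=0$. Thus $\partial_2\cdots\partial_sK=0$, and injectivity gives $K=0$. ∎

Fix a regime. Its *unobservable subspace* is

$$\mathcal U=\{Y:\mu A_{\sigma_1}\cdots A_{\sigma_s}Y=0\text{ for all }s\ge0\text{ and all letters }\sigma_1,\dots,\sigma_s\}.$$

It is invariant under every $A_\sigma$. Given an initial vector $Y$ and a piecewise continuous $\xi:[1,T]\to\Delta$, define

$$Y'(t)=A_{\xi(t)}Y(t)/t,\qquad Y(1)=Y,\qquad F(\xi,T)=\mu Y(T). \tag{8}$$

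The control $\xi(t)$ represents the local letter frequencies in a long suffix.

**Lemma 7.** *Let $p$ be an interior point of $\Delta$ on no wall. Let $Y\notin\mathcal U$ and $T_0>1$. There are $T\in(1,T_0)$ and a smooth $\xi:[1,T]\to\Delta$ with mean $p$ such that $F(\xi,T)\ne0$.*

*Proof.* Suppose not. Write $\xi=p+\zeta$, with $\zeta$ taking values in $V=\{v:\sum_\sigma v_\sigma=0\}$. Put $E(t)=\exp(A_p\log t)$.

Variation of constants writes $F$ as $\mu E(T)Y$ plus integrals of the form (7), with $t_0=1$ and kernels

$$K_s[v_1,\dots,v_s]=\frac{\mu E(T/t_s)A_{v_s}E(t_s/t_{s-1})\cdots A_{v_1}E(t_1)Y}{t_1\cdots t_s}.$$

Only $s\le D$ occurs, because $E$ is lower triangular and $A_v$ is strictly lower triangular for $v\in V$.

Let $\mathcal H$ be the space of vectors with first coordinate zero. It contains the image of each such $A_v$, and $E(t)$ acts on it as a polynomial in $\log t$. Write $Y=\alpha\bar X(p)+Y_0$ with $Y_0\in\mathcal H$. Then

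$$E(t_1)Y=\alpha t_1\bar X(p)+E(t_1)Y_0,$$

so every kernel has the form (6).

Fix $T<T_0$ and a smooth $\zeta$ with integral zero. The polynomial $\lambda\mapsto F(p+\lambda\zeta,T)$ vanishes for small $\lambda$, so all its coefficients vanish. Hence $\mu E(T)Y=0$. By Lemma 6, $K_s=0$ for $s\ge2$, and $K_1$ is constant in $t_1$. Now

$$K_1[v]=\alpha\,\mu E(T/t_1)A_v\bar X(p)+t_1^{-1}\mu E(T/t_1)A_vE(t_1)Y_0.$$

The functions $(\log t_1)^j$ and $t_1^{-1}(\log t_1)^j$ are linearly independent. So the second term vanishes, and the first equals its value at $t_1=T$. With $\ell(v)=\mu A_v\bar X(p)$, we obtain

$$F(\xi,T)=\alpha\,\ell\Big(\int_1^T(\xi-p)\,dt\Big) \tag{9}$$

for every piecewise continuous control and every $T\in(1,T_0)$.

If $\alpha\ell=0$ on $V$, piecewise constant controls give $\mu e^{\tau_1A_{\sigma_1}}\cdots e^{\tau_sA_{\sigma_s}}Y=0$ for all small positive $\tau_j$. Differentiating at zero would put $Y$ in $\mathcal U$. Thus $\alpha\ne0$ and $\ell\ne0$ on $V$.

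Finally take a constant control $q\in\Delta$. Decomposing $Y$ along $\bar X(q)$ and $\mathcal H$ shows that $F(q,T)$ is $\alpha TR(q)$ plus a polynomial in $\log T$. By (9) it also equals $\alpha(T-1)\ell(q-p)$. Comparing coefficients of $T$ gives $R(q)=\ell(q-p)$. So $R$ is affine and nonzero and vanishes at $p$. This puts $p$ on a wall, a contradiction. ∎

### A.4 Windows around a prescribed frequency

**Lemma 8.** *Let $p$ be an interior point of $\Delta$ on no wall. There are $\delta>0$ and words $u_k$, of lengths $n_k\to\infty$, such that $\mathbf c(u_k)/n_k\to p$ and every test is fixed on each $W(u_k,\delta n_k)$.*

*Proof.* Start with any words of growing length whose frequencies tend to $p$, and with $\delta=1$. Suppose the tests before $g_i$ are fixed. Pass to a subsequence on which the regime is the same.

If $X(u_k)\in\mathcal U$ infinitely often, then $g_i$ vanishes on the corresponding windows, and we keep those. Otherwise, for large $k$, write the component of $X(u_k)$ orthogonal to $\mathcal U$ as $s_kY_k$, with $s_k>0$ and $\|Y_k\|=1$. On a subsequence, $Y_k\to Y\notin\mathcal U$. Throughout the window,

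$$\mu X(u_kv)=s_k\,\mu M_vY_k,$$

where $M_v$ is the product of the matrices in (4) along $v$. These products are uniformly bounded. Thus one letter changes $\mu X$ by $O(s_k/n_k)$.

Choose $\xi$ and $T<1+\delta$ by Lemma 7. Form a word $v_k$ by letting $t$ run from $1$ to $T$ and writing $\sigma$ whenever $\lfloor n_k\int_1^t\xi_\sigma\rfloor$ increases, breaking ties arbitrarily. A block of $b=\lfloor\sqrt{n_k}\rfloor$ letters starting at position $tn_k$ has matrix product

$$I+\frac{b}{tn_k}A_{\xi(t)}+O(1/n_k).$$

There are $O(\sqrt{n_k})$ blocks, so the full product converges to the solution operator of (8), as in Euler's method. Hence $\mu X(u_kv_k)/s_k\to F(\xi,T)\ne0$.

The frequencies of $u_kv_k$ tend to $p$, because $\xi$ has mean $p$. For small $\delta'>0$ and large $k$, the window $W(u_kv_k,\delta'|u_kv_k|)$ lies inside the old one. The bound on one-letter changes fixes $g_i$ on it. Continue through all the tests. ∎

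### A.5 Proof of Theorem 1

Extend each affine function defining a wall to a linear form on $\mathbb R^m$. Its coefficients are the values of $R$ at the vertices of $\Delta$, which are rational when the parameters are.

*Part (a).* By Lemma 4 and order invariance, each rational ray has an eventual label. Let $p\in\Delta$ lie in a cell, and take the windows from Lemma 8. Let $q\in\Delta$ be rational, with $(1+\delta)q>p$ in every coordinate. This inequality defines a neighborhood of $p$.

For large $k$, the longest integer vector on the ray of $q$ with length at most $(1+\delta)n_k$ dominates $\mathbf c(u_k)$ coordinatewise. It is therefore the count vector of a word in the $k$th window. So all such $q$ have the same eventual label. Since a cell is connected, all its rational rays have the same eventual label. Let $C$ be the union of the accepted cells.

*Part (b).* Let $B_n$ be the set of disagreeing count vectors of length at most $n$. Suppose $|B_n|\ge\epsilon n^m$ infinitely often. Along a subsequence, $B_n/n$ converges in the Hausdorff metric to a compact set $B$. Every neighborhood of $B$ eventually contains the cubes of side $1/n$ centered at these points. Thus $B$ has measure at least $\epsilon$, and it has a Lebesgue density point $\mathbf z$ inside some cell.

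Fix a small $\rho>0$. Apply Lemma 5 with $r=\rho n$ to a word with counts $\lfloor n\mathbf z\rfloor$. The count vectors of the resulting window are all the lattice points of a simplex. After division by $n$, a subsequence of these simplices converges to a simplex of volume $(\eta\rho)^m/m!$. The limit lies within $\ell_1$-distance $\rho$ of $\mathbf z$, and hence inside its cell.

The interior of the limit meets a rational ray. For large $n$ the window therefore contains a long word on that ray, so its single label is the label of the cell. Consequently the interior of the limit is disjoint from $B$. It occupies a fraction of the $\rho$-ball that does not depend on $\rho$. This contradicts the choice of $\mathbf z$.

*Converse.* One layer computes all the frequencies. A cell is described by the positivity of a minimum of linear forms, and a union of cells by a maximum of such minima. ReLUs compute both operations. ∎

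## B SUBLINEAR THRESHOLDS

This appendix proves Theorem 2. For a sequence $f$, put

$$Jf(n)=\sum_{j=1}^{n-1}\frac{f(j)}j.$$

Then $\Lambda_k=J^k1$. Let $\mathcal P$ be the linear span of all the $\Lambda_k$. We write $x(u)$ for the number of $a$'s in $u$, and $x(n)$ for the number among the first $n$ letters of a given word.

### B.1 The construction

Uniformly for complex $|z|\le1/2$,

$$\sum_k\Lambda_k(n)z^k=\prod_{j=1}^{n-1}\Big(1+\frac zj\Big)=\frac{\Gamma(n+z)}{\Gamma(n)\Gamma(1+z)}=\frac{n^z\big(1+O(1/n)\big)}{\Gamma(1+z)}.$$

Thus $\Lambda_k(n)$ is a polynomial in $\log n$ of degree exactly $k$, plus $o(1)$. In particular, a nonzero member of $\mathcal P$ is eventually of one sign and bounded away from zero.

As in Anonymous (2026), the first layer averages the constant one, which identifies the first position. The second averages the indicator of that position and returns $\Lambda_0(n)/n$ at position $n+1$. If a layer returns $\Lambda_k(n)/n$ at each position $n+1$, averaging its output returns $\Lambda_{k+1}(n)/n$. Keep all these outputs, together with $x/n$. An affine readout then compares $x$ with any linear combination of $\Lambda_0,\dots,\Lambda_{L-2}$. This proves the converse in Theorem 2.

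### B.2 States on words with few occurrences of $a$

From now on, assume that an $L$-layer network recognizes $x>h(n)$, with $h$ as in the theorem. Put $d=\max(L-2,0)$.

By triangularity, $\varphi_b$ has a unique fixed point $\bar S$. Put $\theta=\varphi_a(\bar S)-\bar S$ and $Z(n)=S(n)-n\bar S$. The first-layer block of $Z-x\theta$ is zero. In each later block, its value at $n=1$ is bounded. By (3) and the Lipschitz property of $\varphi_\sigma$, its increment at length $n$ is at most a constant times $1/n$ times the norm of the earlier blocks of $Z$. Induction over the layers gives, uniformly over words,

$$\|Z(n)-x(n)\theta\|=O\Big((1+\log n)^d+\sum_{j=1}^{L-1}J^jx(n)\Big). \tag{10}$$

For all the sequences of words below, (10) gives $S/n\to\bar S$. By continuity, a regime that holds along such a sequence satisfies $\beta_\sigma+N_\sigma\bar S=\varphi_\sigma(\bar S)$. Let $\varepsilon_n$ indicate that letter $n+1$ is $a$. Then (4) becomes

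$$Z(n+1)=Z(n)+\varepsilon_n\theta+\frac{N_b+\varepsilon_n(N_a-N_b)}n\,Z(n),\qquad \mu X=\alpha n+\nu Z, \tag{11}$$

where the scalar $\alpha$ and the row $\nu$ depend only on the regime.

### B.3 An upper bound on growth

**Lemma 9.** *We have $h(n)=O((\log n)^d)$.*

*Proof.* Suppose not. There are $n_k\to\infty$ such that, with $h_k=h(n_k)$,

$$h_k/(\log n_k)^d\to\infty,\qquad h(2n_k)\le3h_k.$$

Indeed, start from lengths satisfying the first condition and double each until the second holds. This terminates because $h(n)=o(n)$. For large starting lengths, each doubling increases the ratio in the first condition.

By Helly's selection theorem, we may assume that $h(\lfloor tn_k\rfloor)/h_k$ converges pointwise to a nondecreasing function $\bar h:[1,2]\to[1,3]$.

*Boxes.* A *box* is a sequence of sets

$$\{u_kv:\ |v|\le\delta n_k,\ x(v)\le\delta h_k\},$$

where $|u_k|/n_k\to t_0$ and $x(u_k)/h_k\to y_0$. We require $t_0$ to be a continuity point of $\bar h$, with

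$$1<t_0<t_0+\delta<2,\qquad y_0<\bar h(t_0)<y_0+\delta.$$

Since $h_k=o(n_k)$, for large $k$ the box contains the rejected word $u_k$ and the accepted word $u_ka^{\lfloor\delta h_k\rfloor}$. We obtain a contradiction by passing to subsequences and smaller boxes until every test is fixed.

Start with a continuity point $t_0\in(1,2)$, a small $\delta$, and

$$y_0=\bar h(t_0)-\delta/2,\qquad u_k=b^{\lfloor t_0n_k\rfloor}a^{\lfloor y_0h_k\rfloor}.$$

On this box, for large $k$, we have $x\ge h_k/3$ and $J^jx=O(\delta h_k)$ for $j\ge1$. So (10) gives $Z=x\theta+O(\delta h_k)$, with a constant independent of $\delta$. As there are finitely many regimes, we can choose $\delta$ so that every form $\alpha n+\nu Z$ with $\alpha\ne0$ or $\nu\theta\ne0$ has constant sign on the box for large $k$.

*The limit of a test.* Suppose the earlier tests are fixed on a box inside the initial one. Reuse the notation $u_k,t_0,y_0,\delta$ for this box, and pass to a subsequence with one regime. Only the case $\alpha=\nu\theta=0$ remains.

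Expand (11). This writes $\nu Z(u_kv)$ as a linear combination of the nested sums

$$\sum_{|u_k|\le j_1<\dots<j_r<|u_kv|}\omega_1(j_1)\cdots\omega_r(j_r),\qquad 0\le r\le D, \tag{12}$$

with coefficients depending on $k$ but not on $v$. Each $\omega_i(j)$ is $1/j$ or $n_k\varepsilon_j/(h_kj)$, except that $\omega_1(j)$ may also be $\varepsilon_j/h_k$. The single sum $\sum_j\varepsilon_j/h_k$ has coefficient $h_k\nu\theta=0$.

If all coefficients vanish for infinitely many $k$, the test is fixed on that subsequence. Otherwise divide by the largest absolute value of a coefficient, and pass to a subsequence on which the coefficients converge. Their limits are not all zero.

Let $\zeta$ be smooth and positive on $[t_0,T]$, with $T<t_0+\delta$ and $\int\zeta<\delta$. Extend $u_k$ to length $\lfloor Tn_k\rfloor$, placing $h_k\int_{t_0}^t\zeta+o(h_k)$ new occurrences of $a$ before position $tn_k$. This is possible because $h_k\to\infty$ and $h_k=o(n_k)$.

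The three weights in (12) then converge weakly to the atomless measures $dt/t$, $\zeta\,dt/t$ and $\zeta\,dt$. The normalized test converges to the corresponding combination $F(\zeta,T)$ of iterated integrals.

Integrate out the factors $dt/t$. The part of $F$ of degree zero in $\zeta$ is a polynomial in $\log(T/t_0)$. The part of degree $s\ge1$ has a kernel that is a combination of

$$\frac1{t_1^{e}\,t_2\cdots t_s}\prod_{i=0}^s\frac{\log^{r_i}(t_{i+1}/t_i)}{r_i!},\qquad t_{s+1}=T, \tag{13}$$

where $e\in\{0,1\}$, and $r_0=0$ when $e=0$. For each $s$, distinct nested sums give distinct expressions (13). These are linearly independent functions of $t_1,\dots,t_s,T$.

*The limit is nonzero at some point of the threshold.* For $T>t_0$ close to $t_0$, we have $0<\bar h(T)-y_0<\delta$. We claim that $F(\zeta,T)\ne0$ for some such continuity point $T$ of $\bar h$ and some smooth positive $\zeta$ with $\int\zeta=\bar h(T)-y_0$.

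Suppose otherwise, and fix such a $T$. If some kernel of positive degree is nonzero at this $T$, let $s$ be the largest such degree. Replace $\zeta$ by $\zeta+\lambda\tilde\zeta$, where $\int\tilde\zeta=0$. The coefficient of $\lambda^s$ must vanish, so Lemma 6 gives $s=1$ and a kernel that is constant in $t_1$.

The part of this kernel with $e=0$ is a polynomial in $\log(T/t_1)$. Its constant term is zero because $\nu\theta=0$. A constant kernel is therefore zero, a contradiction. So all kernels of positive degree vanish at $T$, and then the part of degree zero vanishes too.

This holds for a dense set of $T$ in an interval. By continuity and linear independence, all the limiting coefficients are zero. That contradiction proves the claim.

*The next box.* Take $\zeta,T$ from the claim and a small $\rho>0$. Extend $u_k$ according to $(1-\rho)\zeta$, and use the extended words to define a box with $\delta'=2\rho\int\zeta$. Its limiting count is $\bar h(T)-\delta'/2$, as required. For small $\rho$ and large $k$ it lies inside the old box.

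Each weight in (12) has bounded total mass, and an extension within the new box adds mass $O(\rho)$. The normalized test is therefore $F(\zeta,T)+O(\rho)+o(1)$ throughout the new box. For small $\rho$ it is fixed. Repeating this for every test gives the contradiction. ∎

Since $h$ is unbounded, Lemma 9 forces $L\ge3$ and $d=L-2$.

### B.4 Counts between consecutive powers of the logarithm

Call an infinite word *intermediate* if its count has the form $x_0(n)=Q(\log n)+e(n)$, where $Q$ is a polynomial, $e$ has an eventually constant sign, and for some integer $r\ge1$,

$$|e(n)|/(\log n)^{r-1}\to\infty,\qquad |e(n)|/(\log n)^r\to0.$$

**Lemma 10.** *For an intermediate word, $x_0-h$ is bounded above or bounded below.*

*Proof.* Let $\omega_0$ be an intermediate word for which this fails. Choose a nonnegative, nondecreasing, unbounded function $\rho=o(|e|)$. Let it grow so slowly that $x_0-h>\rho$ and $x_0-h<-\rho$ both hold infinitely often.

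Let $\Omega$ consist of the infinite words that, for every $n$, differ from $\omega_0$ in at most $\rho(n)$ of the first $n$ positions. It is compact in the product topology. Every member has infinitely many accepted prefixes and infinitely many rejected prefixes. A *cylinder* is a nonempty set consisting of all members of $\Omega$ with a given prefix.

We find a cylinder and a length beyond which every test is fixed on all prefixes of its members. This will be a contradiction. Suppose it has been done for the earlier tests, so that one regime holds beyond a length $n_0$.

*An expansion of the next test.* The counts, and by (10) the vectors $Z$, are bounded by a power of $\log n$ uniformly on $\Omega$. Summing over dyadic intervals gives $\sum_{j\ge n}\varepsilon_j\|Z(j)\|/j=O(n^{-1/2})$. Hence (11) yields

$$Z(n)=x(n)\theta+N_b\,JZ(n)+\text{constant}+O(n^{-1/2}).$$

The operator $J$ sends an $O(n^{-1/2})$ sequence to a constant plus $O(n^{-1/2})$. Since $N_b$ is nilpotent, repeated substitution gives

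$$\mu X(n)=\alpha n+\sum_{j=0}^{D}\gamma_jJ^jx(n)+Q_\omega(n)+O(n^{-1/2}), \tag{14}$$

where $\gamma_j=\nu N_b^j\theta$ and $Q_\omega\in\mathcal P$. The coefficients of $Q_\omega$ are continuous in the infinite word $\omega$, because the constants above are sums of uniformly convergent series of continuous functions.

*When the expansion is nonzero.* If $\alpha\ne0$, the test has an eventual sign along every member of the cylinder.

Suppose $\alpha=0$ and some $\gamma_j\ne0$, and take the largest such $j$. By B.1, $x=Q_0+\tilde e$ with $Q_0\in\mathcal P$ and $\tilde e\sim e$. The sequence $J^j\tilde e$ has an eventual sign, and its size lies strictly between $(\log n)^{r+j-1}$ and $(\log n)^{r+j}$. It dominates the terms $J^{j'}\tilde e$ with $j'<j$. Its ratio to any nonzero member of $\mathcal P$ tends to zero or to infinity in absolute value. So the test again has an eventual sign.

If $\alpha$ and all $\gamma_j$ vanish but some $Q_\omega\ne0$, continuity gives a smaller cylinder on which every $Q_\omega\ne0$. The test has an eventual sign there.

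In each of these cases, a cylinder is covered by countably many closed sets, each specifying a sign and a length from which it holds. By the Baire category theorem, one of these sets contains a cylinder. This fixes the test.

*When the expansion is zero.* It remains to treat the case in which $\alpha=0$ and $\mu X(n)=O(n^{-1/2})$ along every member of the cylinder. Choose a member $\omega$ that eventually agrees with $\omega_0$. Increase $n_0$ so that changing at most $D$ letters of $\omega$ after position $n_0$ never leaves the cylinder.

Start from the state of $\omega$ at length $n_0$, and apply the matrices of the regime along every word of length $n-n_0$. Let $\mathcal V_n$ be the span of the resulting vectors. Since $A_a-A_b$ is strictly lower triangular, the resulting vector is a multilinear polynomial of degree at most $D$ in the indicators of the positions changed from $\omega$. Hence $\mathcal V_n$ is already spanned by the words with at most $D$ changes. Their vectors are actual states of members of the cylinder.

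The matrices $I+A_\sigma/n$ are invertible and map $\mathcal V_n$ into $\mathcal V_{n+1}$. So $\dim\mathcal V_n$ is nondecreasing, and it is constant from some $n_1$ on. From then on, both letters map $\mathcal V_n$ onto $\mathcal V_{n+1}$.

Let $\Phi_n$ and $\Theta_n$ be the matrix products from length $n_1$ to length $n$ along $\omega$ and along a run of $b$'s, respectively. Both map $\mathcal V_{n_1}$ onto $\mathcal V_n$. The spanning property shows that $\mu\Phi_n$ has norm $O(n^{-1/2})$ on $\mathcal V_{n_1}$.

In the coordinates $(n,Z)$ of (11), both products are lower triangular with diagonal $(n/n_1,1,\dots,1)$. Their other entries are bounded by a power of $\log n$, and $\Theta_n$ is block diagonal. Thus $\Theta_n^{-1}\Phi_n$ is unipotent with entries bounded by a power of $\log n$, and the same holds for its inverse. For $Y\in\mathcal V_{n_1}$ we obtain

$$\mu\Theta_nY=\mu\Phi_n\big(\Phi_n^{-1}\Theta_nY\big)\longrightarrow0.$$

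By (11) with every $\varepsilon_j=0$, the left side agrees for $n\ge n_1$ with a member of $\mathcal P$. It is therefore zero. So $\mu$ vanishes on $\mathcal V_n$ for all $n\ge n_1$. The test is fixed at zero beyond $n_1$ on the cylinder given by the first $n_1$ letters of $\omega$. ∎

### B.5 Recovering the polynomial

Put $\tau=\log n$. We show that if $h=Q(\tau)+O(\tau^r)$, with $\deg Q\le d$ and $1\le r\le d$, then the same holds with $r-1$ in place of $r$ and a possibly different $Q$. Lemma 9 supplies the case $r=d$, and the case $r=0$ is the theorem.

Each function $G$ used below is eventually nondecreasing, tends to infinity, and has a polynomially bounded derivative. Hence $\lfloor G(\log n)\rfloor$ eventually agrees with the count of an infinite word.

Remove the terms of degree at most $r$ from $Q$. What remains is zero or has a positive leading coefficient. Suppose the bounded sequence $(h-Q)/\tau^r$ does not converge. Choose $c$ strictly between its lower and upper limits; if $Q=0$, then $c>0$. The function

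$$G=Q+c\tau^r+\sqrt\tau$$

defines an intermediate word, and $G-h$ is unbounded in both directions. This contradicts Lemma 10.

The sequence therefore converges. Add its limit times $\tau^r$ to $Q$. Now

$$h=Q+\tau^{r-1}f(n),\qquad f=o(\tau),$$

where $Q$ is zero, or has degree at least $r$ and a positive leading coefficient.

Suppose $f$ is unbounded. Choose $s\in\{1,-1\}$ such that $sf$ is unbounded above. If $Q=0$, then $s=1$. Build a continuous, nondecreasing, piecewise linear function $v(\tau)$, starting from the value one. Stage $i$ has two phases:

1. Keep $v$ constant until a later length at which $sf\ge2v$.
2. Increase $v$ with slope $1/i$ until a later length at which $v\ge2|f|+i$.

The first phase ends because $sf$ is unbounded above, and the second because $f=o(\tau)$. We have $v\to\infty$ and $v'\to0$, so $v=o(\tau)$.

Put $G=Q+s\tau^{r-1}v$. The derivative of its last term is $o(\tau^{r-1})$, so $G$ is eventually nondecreasing when $Q\ne0$. It is also nondecreasing when $Q=0$, since then $s=1$. Thus $G$ defines an intermediate word. But

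$$s(G-h)=\tau^{r-1}(v-sf)$$

is at most $-\tau^{r-1}v$ at the end of each first phase, and at least $\tau^{r-1}v/2$ at the end of each second phase. This contradicts Lemma 10. So $f$ is bounded, which completes the induction and the proof of Theorem 2. ∎

## C MULTIPLICATION AT THE END MARKER

This appendix proves Theorem 3. If $\kappa$ is constant, every head is uniform. Theorem 1 then excludes $xy>z^2$, and Theorem 2 excludes $x^2>n$ on two letters.

Otherwise choose a score $\alpha$ with $\lambda=\kappa'(\alpha)/\kappa(\alpha)\ne0$. For softmax take $\alpha=0$ and $\lambda=1$. The constant score $\alpha$ implements uniform heads.

**Preparation.** Two uniform layers identify the first position and compute $q=1/n$ at position $n+1$. They also compute $q_\sigma=\mathbf 1\{w_1=\sigma\}/n$ for each letter. The value $\mathrm{ReLU}(2q-1)$ identifies the second position. We therefore have indicators of the sets

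$$T_0=\{2\},\qquad T_\sigma=\{j\ge2:w_j=\sigma\}.$$

Assume for now that $n\ge2$. Write $y_0=1$ and $y_\sigma=|T_\sigma|$ for their sizes.

**One multiplication.** Suppose the end marker holds a small number $\epsilon\ge0$, and let $T$ be one of these sets. Use the query $(1,\epsilon)$ and the key $(\alpha,\mathbf 1_T/\lambda)$. Take the indicator of the first position as the value. The head returns

$$o=\frac1{n+|T|\rho},\qquad \rho=\frac{\kappa(\alpha+\epsilon/\lambda)}{\kappa(\alpha)}-1=\epsilon+O(\epsilon^2).$$

An affine update then computes

$$q-o=\frac{|T|\rho}{n(n+|T|\rho)}=\frac{|T|}{n^2}\,\epsilon\,\big(1+O(\epsilon)\big), \tag{15}$$

uniformly in the word. ReLUs can clip $\epsilon$ to a small fixed interval, which keeps the scores at all positions in the domain of $\kappa$.

**One polynomial.** Let $P$ be an integer polynomial in the counts. For each possible first letter $\sigma$, let $\mathbf e_\sigma$ be its unit vector. Use $y_0$ to homogenize $2P(y+\mathbf e_\sigma)-1$ to a polynomial $P_\sigma$ of degree $r\ge1$. Its value is an odd integer, positive exactly when $P(y+\mathbf e_\sigma)>0$.

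Start from $\delta q$, for a small rational $\delta>0$, and apply (15) $r$ times with $T_0$. This gives a positive number $\epsilon_*=O(\delta n^{-2r-1})$. Starting from this same number, compute each monomial of $P_\sigma$ by $r$ further applications of (15). The resulting linear combination is

$$\epsilon_*n^{-2r}\big(P_\sigma(y)+O(n^r\epsilon_*)\big).$$

For small enough $\delta$, the error inside the parentheses has absolute value below one for every $n\ge2$. The computed number is therefore nonzero and has the sign of $P_\sigma(y)$.

**The decision.** Minimum, maximum and negation combine these numbers into a value $F_\sigma$ for any given Boolean formula. The quantity $\max_\sigma\min(q_\sigma,F_\sigma)$ is positive exactly when the formula holds for the actual first letter.

When $n=1$, the end marker is the second position. Its flag lets the readout use instead the sum of $q_\sigma$ over the accepted one-letter words. For softmax, every parameter in this construction is rational. ∎
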